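# On Channel Simulation with Recombining Rejection Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler that selects one of many i.i.d. draws from a proposal $P$ needs $\exp(D_\infty[Q\|P])$ draws on average to produce an exact sample from a target $Q$. This is typically exponential in the dimension $n$. We assume that $P$ is a product measure, allow $Q$ to have arbitrary dependence, and let the sampler take each coordinate of its output from a different draw. Runtime means the number of draws examined; computation is not counted.

The runtime is then governed by the *spread* $\sigma=\max_S\exp(D_\infty[Q_S\|P_S]/|S|)$, where $S$ ranges over nonempty sets of coordinates. Among samplers whose runtime is independent of their output, the optimal expected runtime lies between $\sigma/4$ and $O(\sigma\ln 2n)$. For unrestricted samplers, a convexified spread determines every fractional moment of the runtime up to a logarithmic factor in $n$.

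For finite $\sigma$ and any expected runtime $\tau\ge C\sigma\ln 2n$, we construct an exact sampler whose index entropy, given a shared seed, is at most $D_{CS}[Q\|P]+O(1+n\sigma/\tau)$. Here $D_{CS}$ is the channel simulation divergence. The order of this excess is optimal in the worst case. For nontrivial i.i.d. pairs with bounded density ratio, $\Theta(n)$ draws are necessary and sufficient to come within a constant of the optimal codelength. The main tool is an exact, weighted version of the spread lemma from probabilistic combinatorics.

## I. Introduction

In one-shot channel simulation, Alice knows a target distribution $Q$ and wants Bob to obtain one sample from it. The two share i.i.d. draws from a proposal $P$, and Alice's message tells Bob what to take from them. The problem arises in model and image compression [2], [3] and in the compression of private mechanisms [4].

A protocol has two costs: the length of the message and the number of draws Alice examines. Goc and Flamich [1] determined both for samplers that return one of the draws. If $K$ draws are examined and draw $N$ is returned, then
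$$\mathbb E[K]\ge \exp(D_\infty[Q\|P]). \tag{1}$$
For causal samplers they also proved $\mathbb H[N]\ge D_{CS}[Q\|P]$, and showed that greedy rejection sampling [5] meets this bound within a constant. The codelength has since been characterized in increasing detail [8]–[10].

The runtime bound remains an obstacle. In the $n$-dimensional Gaussian example of [1], it requires about $3.9^n$ draws. Approximate selection still has a sample complexity that is exponential in the divergence [11], [12]. Branch-and-bound samplers avoid (1) by restricting the proposal to subregions, but their speed guarantees concern unimodal density ratios on the line [13], [14].

In applications the proposal usually factorizes. The standard remedy is then to split the coordinates into small blocks and select a separate draw for each block [2], at the price of a coding overhead in every block. The output of such a scheme is assembled from several draws, so (1) does not apply to it. We ask what the limits are once every way of assembling the output is allowed.

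*Contributions.* Let $P=P_1\otimes\cdots\otimes P_n$. A *recombining sampler* examines $K$ draws and takes each output coordinate from any one of them. Let $\sigma$ be the spread of $Q$ relative to $P$. We prove the following.

- Among exact samplers whose runtime is independent of their output,
$$\sigma/4\le \inf\mathbb E[K]\le C\sigma\ln 2n .$$
Neither side can be improved by more than a constant as a function of $\sigma\ge2$ and $n$. For unrestricted exact samplers we determine $\inf \mathbb E[K^\alpha]$, for every target and every $0<\alpha<1$, up to a factor $C_\alpha(\ln 2n)^\alpha$. For $\alpha=1$ the factor is $C\ln(2n)\ln(2\sigma)$.
- If $\sigma<\infty$ and $\tau\ge C\sigma\ln 2n$, there is an exact sampler with $\mathbb E[K]\le\tau$ and codelength at most
$$D_{CS}[Q\|P]+C\,(1+n\sigma/\tau).$$
Thus $O(n\sigma)$ draws achieve, within a constant, the codelength for which selection samplers need up to $\sigma^n$ draws.
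- For every nontrivial i.i.d. pair with bounded density ratio, an excess codelength of order $n/\tau$ is unavoidable, up to an additive constant. In the worst case the order is $n\sigma/\tau$.
- Samplers that never return to a discarded value, which include blockwise causal rejection samplers, can need $2^n/n$ draws when $\sigma=2$.

As in [1], runtime counts proposal draws. We do not claim that our selection rule can be computed efficiently.

*Earlier ideas that we use.* The spread lemma of Alweiss, Lovett, Wu and Zhang [15] was sharpened by Frankston, Kahn, Narayanan and Park [16] to prove the fractional Kahn–Kalai conjecture. It says that a random set probably contains *some* member of any family that carries a spread measure. Channel simulation needs more: the member must have a prescribed law, and its address must be cheap to describe.

Our construction follows the plant-and-resample proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [17]. We add a small atom at the empty assignment before each resampling step. This replaces their bound on the average failure probability with one that holds for each output value, and it bounds every selection probability pointwise. Artificial atoms are also used for regeneration in Markov chain Monte Carlo [18]. Recombining independent draws is familiar from embedded hidden Markov models [19] and product-form estimators [20].

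## II. Background

*Notation.* Information is measured in nats, and $[m]=\{1,\dots,m\}$. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$. Throughout, $P=\bigotimes_i P_i$ is a probability measure on a product $\Omega_1\times\cdots\times\Omega_n$ of Polish spaces, $Q\ll P$, and $r=dQ/dP$. For $S\subseteq[n]$, the marginals on $\Omega_S=\prod_{i\in S}\Omega_i$ are $Q_S$ and $P_S$. We write $D_\infty[Q\|P]=\ln\operatorname{ess\,sup}r$.

*The channel simulation divergence.* With $w(h)=P(r\ge h)$, Goc and Flamich define
$$D_{CS}[Q\|P]=-\int_0^\infty w(h)\ln w(h)\,dh .$$
It lies between $D_{\rm KL}$ and $D_{\rm KL}+\ln(D_{\rm KL}+1)+C$ [1, Lemma IV.1]. If $Y\sim Q$ and $\xi\sim\mathcal U(0,1)$ are independent, the *height* $H=\xi\,r(Y)$ has density $w$. Hence $D_{CS}$ is the differential entropy of $H$.

We use two published results.

**Fact 1** ([1, Theorem C.1]). If $\phi:[0,1]\to[0,\infty)$ is concave and $\phi(0)=0$, then $Q\mapsto\int\phi(w(h))\,dh$ is convex, in the sense that Jensen's inequality holds for arbitrary mixtures of targets.

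**Fact 2** (Poisson functional representation [6], [7]). Let $p\ll\nu$ be distributions on a finite set and let $Z_1,Z_2,\dots$ be i.i.d. with law $\nu$. Using additional independent randomness, one can choose an index $M$ such that $Z_M\sim p$ and $\mathbb E[M\mid Z_M]\le 1+p(Z_M)/\nu(Z_M)$.

*Recombining samplers.* Arrange the shared draws $X_1,X_2,\ldots\sim P$ as the rows of a table $X=(X_{t,i})$. For $a\in\mathbb N^n$, let $X[a]=(X_{a_1,1},\dots,X_{a_n,n})$.

**Definition II.1 (Recombining Sampler).** Let $W$ be a shared seed and $W'$ a private seed, with $X,W,W'$ independent. A recombining sampler consists of a finite stopping time $K$ for the filtration generated by $(W,W',X_1,\dots,X_t)$, and an index vector $N\in[K]^n$ that is determined at time $K$. Its output is $Y=X[N]$. Its *runtime* is $K$ and its *codelength* is $\mathbb H[N\mid W]$.

The sampler is *exact* if $Y\sim Q$. Following [21], it is *interruptible* if $K$ and $Y$ are independent.

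Requiring $N_1=\dots=N_n$ gives the A\*-like samplers of [1], and requiring $N_i=K$ for all $i$ gives their causal rejection samplers. Standard rejection sampling is interruptible. The seed $W$ only helps to name cells of the table; it never supplies an output value.

## III. Runtime Bound for Recombining Samplers

A table with $m$ rows offers $m^{|S|}$ ways to fill the coordinates in $S$. This suggests the following replacement for $\exp(D_\infty)$.

**Definition III.1 (Spread).** The spread of $Q$ relative to $P$ is
$$\sigma(Q\|P)=\max_{\emptyset\ne S\subseteq[n]}\exp\!\left(\frac{D_\infty[Q_S\|P_S]}{|S|}\right).$$

We abbreviate it to $\sigma$. Marginalization cannot increase $D_\infty$, so
$$1\le\sigma\le\exp(D_\infty[Q\|P])\le\sigma^n .$$
For a product target, $\sigma=\max_i\exp(D_\infty[Q_i\|P_i])$.

**Theorem III.1.** *Every exact interruptible recombining sampler satisfies $\mathbb E[K]\ge\sigma/4$.*

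*Proof.* For any sampler, any $m$ and any measurable $B\subseteq\Omega_S$, a union bound over the values of $(N_i)_{i\in S}$ gives
$$\mathbb P[Y_S\in B,\ K\le m]\le m^{|S|}P_S(B). \tag{2}$$
Assume $\mathbb E[K]<\infty$ and take $m=\lfloor2\mathbb E[K]\rfloor$, so that $\mathbb P[K\le m]\ge1/2$. By independence, the left side of (2) is at least $Q_S(B)/2$. Hence $dQ_S/dP_S\le2m^{|S|}$, and so $\sigma\le2m\le4\mathbb E[K]$. ∎

## IV. An Exact Spread Lemma

The next theorem is the basis of all our achievability results.

**Theorem IV.1.** *Let $\sigma(Q\|P)\le\sigma<\infty$ and $\lambda\ge1$, and put $\Delta=3+502\,n/\lambda$. There are an integer*
$$m\le\sigma\,\big(2\lambda+65\log_2(180n)\big),$$
*a number $c\ge1/3$ and a distribution $\pi$ on $[m]$, all depending only on $(n,\sigma,\lambda)$, with the following property. To each $m\times n$ table $T$ one can measurably assign weights $q_T(a)\ge0$, $a\in[m]^n$, such that:*

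1. *$\sum_a q_T(a)\le1$.* **(Feasibility)**
2. *If the rows of $T$ are i.i.d. with law $P$, then $\mathbb E\sum_aq_T(a)\psi(T[a])=c\int\psi\,dQ$ for every measurable $\psi\ge0$.* **(Exactness)**
3. *$q_T(a)\le e^{\Delta}\,\pi^{\otimes n}(a)\,r(T[a])$.* **(Pointwise bound)**

We split the rows into bands. Each band supplies some of the coordinates that are still missing, and passes a smaller spread problem to the next band.

*Partial assignments.* Let $\Gamma$ be the disjoint union of the spaces $\Omega_S$, $S\subseteq[n]$. Equip it with the measure $\Lambda=\sum_SP_S$, which gives mass one to the empty assignment $\emptyset$. For $A\in\Omega_S$, we call $S$ the *columns* of $A$ and put $|A|=|S|$. We write $F\subseteq A$ if $F$ is a restriction of $A$.

The union $F\cup E$ is defined when the columns are disjoint. Any term that contains an undefined union is zero. With this convention,
$$\iint h(F,F\cup E)\,\Lambda(dF)\Lambda(dE)=\int\sum_{F\subseteq A}h(F,A)\,\Lambda(dA) \tag{3}$$
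for measurable $h\ge0$. For $f:\Gamma\to[0,\infty)$, define
$$\rho_f(R)=\int f(R\cup E)\,\Lambda(dE).$$
In particular, $\rho_f(\emptyset)$ is the total mass of $f$.

A *selection* $a$ is a set of cells of a table with at most one cell in each column. It reads off a partial assignment $T[a]\in\Gamma$. If $A$ has the same columns as $a$, then $T^{a\leftarrow A}$ denotes $T$ with the cells of $a$ overwritten by $A$.

**Lemma IV.1 (One band).** *Let $0<\theta<1$. Let $f:\Gamma\to[0,\infty)$ satisfy $\rho_f(\emptyset)\le1-\theta$ and $\rho_f(R)\le\sigma^{|R|}$ for all $R$. Let $\ell,k,m$ be positive integers with*
$$\sum_{j\ge k}\binom{\ell}{j}\Big(\frac{\sigma}{m}\Big)^j\le\theta^2. \tag{4}$$
*For each $m\times n$ table $T$ there are weights $\kappa_T(b,F)\ge0$, indexed by selections $b$ and by $F\in\Gamma$, such that the operator*
$$(\mathcal Lu)(F)=\sum_b\kappa_T(b,F)\,u(F\cup T[b])$$
*has the following properties.*

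*(a) $\kappa_T(b,F)\le\theta^{-1}m^{-|b|}(\sigma/m)^{|F|}\,\mathbf 1[|F|<k]$.*

*(b) $\rho_{\mathcal Lf}(R)\le\rho_f(R)+\theta\,\mathbf 1[R=\emptyset]$ for every $T$ and $R$.*

*(c) If the rows of $T$ are i.i.d. with law $P$, and $u\ge0$ vanishes whenever $|A|>\ell$, then $\mathbb E\int\mathcal Lu\,d\Lambda=(1-\theta)\int u\,d\Lambda$.*

*Proof.* Put $g=f+\theta\mathbf 1_{\{\emptyset\}}$. Then
$$\rho_g(R)=\rho_f(R)+\theta\,\mathbf 1[R=\emptyset]\le\sigma^{|R|}\quad\text{for all }R.$$
For a table $U$, define
$$Z(U)=\sum_am^{-|a|}g(U[a]),$$
where the sum runs over all selections. The empty selection contributes at least $\theta$, so $Z(U)\ge\theta$ for every table.

The weights describe the following experiment. We plant an assignment drawn from $g$ in random cells $a$ of $T$. We then choose a selection $a'$ of the modified table in proportion to its term in $Z$. The cells $b=a'\setminus a$ hold true entries of $T$, and the values $F$ in $a'\cap a$ remain to be supplied.

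Formally, when $b$ and $F$ have disjoint columns, set
$$\kappa^0_T(b,F)=m^{-|b|-|F|}\int g(F\cup E)\,m^{-|F\cup E|}\sum_a\frac{\mathbf 1[a\cap b=\emptyset]}{Z(T^{a\leftarrow F\cup E})}\,\Lambda(dE).$$
Here $a$ ranges over the $m^{|F\cup E|}$ selections that have the columns of $F\cup E$. Otherwise set $\kappa_T^0(b,F)=0$. We take
$$\kappa_T(b,F)=\kappa_T^0(b,F)\,\mathbf 1[|F|<k]\;t(F\cup T[b]),$$
where the thinning function $t:\Gamma\to[0,1]$ is chosen in part (c).

(a): Since $Z\ge\theta$, we have $\kappa_T^0(b,F)\le\theta^{-1}m^{-|b|-|F|}\rho_g(F)$, and $\rho_g(F)\le\sigma^{|F|}$.

(b): Insert the definition of $\kappa^0_T(b,R\cup F)$ and use (3) to merge $F$ and $E$ into $A$. Writing $U=T^{a\leftarrow R\cup A}$, we get
$$\rho_{\mathcal Lf}(R)\le\int g(R\cup A)\,m^{-|R\cup A|}\sum_a\frac{1}{Z(U)}\sum_{F\subseteq A}\sum_b m^{-|b|-|R\cup F|}f(R\cup F\cup T[b])\,\Lambda(dA).$$
In this sum, $b$ is disjoint from $a$ and avoids the columns of $R\cup F$.

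Given $(F,b)$, let $a'$ consist of $b$ and the cells of $a$ in the columns of $R\cup F$. Then $a'$ is a selection, $|a'|=|b|+|R\cup F|$, and $U[a']=R\cup F\cup T[b]$. The map $(F,b)\mapsto a'$ is injective, because $a'\setminus a$ recovers $b$ and $a'\cap a$ recovers $F$. As $f\le g$, the inner double sum is at most $Z(U)$. Therefore $\rho_{\mathcal Lf}(R)\le\rho_g(R)$.

(c): When $R=\emptyset$, the map above is a bijection onto all selections $a'$, and $|F|=|a\cap a'|$. Overwriting cells of a random table with independent values from their column distributions leaves the law of the table unchanged. The same calculation therefore gives
$$\mathbb E\int\mathcal Lu\,d\Lambda=\sum_{\substack{a,a'\\|a\cap a'|<k}}m^{-|a|-|a'|}\,\mathbb E\,\frac{g(T[a])\,(ut)(T[a'])}{Z(T)}=\int u\,t\,s\,d\Lambda, \tag{5}$$
where
$$s(A)=\mathbb E\sum_{a:\,|a\cap a'|<k}\frac{m^{-|a|}g(U[a])}{Z(U)},\qquad U=T^{a'\leftarrow A}.$$
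Here $a'$ is any selection with the columns of $A$. Its choice is irrelevant, because the entries in each column are exchangeable.

Without the restriction on $|a\cap a'|$, the sum defining $s$ equals one. Suppose that $|A|\le\ell$, and group the omitted terms by the restriction $F\subseteq A$ that lies in $a\cap a'$. For each possible column set $S$ of $a\setminus a'$, there are at most $m^{|S|}$ choices of these cells, and their entries have law $P_S$. Using $Z\ge\theta$ and then (4),
$$1-s(A)\le\frac1\theta\sum_{F\subseteq A,\ |F|\ge k}m^{-|F|}\rho_g(F)\le\theta .$$
We may therefore set $t(A)=(1-\theta)/s(A)$ for $|A|\le\ell$, and $t(A)=0$ otherwise. Equation (5) now gives (c). ∎

*Proof of Theorem IV.1.* Set $r$ to zero on the null set of points $y$ at which $\int r(y_S,\cdot)\,dP_{S^c}>\sigma^{|S|}$ for some $S$. The marginal bounds then hold everywhere. Let $f_0=r/2$ on full assignments and $f_0=0$ on the rest of $\Gamma$. Thus $\rho_{f_0}(\emptyset)=1/2$ and $\rho_{f_0}(R)\le\sigma^{|R|}$.

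Let $L\ge1$ be the least integer with $2^{L-1}\ge90n/\lambda$. For $j\in[L]$, put
$$k_j=2^{L-j},\qquad\theta_j=4^{-k_j}.$$
Then $k_L=1$ and $\sum_j\theta_j\le1/3$. The first band has $m_1=\lceil\lambda\sigma\rceil$ rows and size parameter $\ell_1=n$. Each later band has $m_j=\lceil64\sigma\rceil$ rows and $\ell_j=k_{j-1}-1=2k_j-1$. Since $k_1\le180n$, the total $m=\sum_jm_j$ obeys the stated bound.

Condition (4) holds in the first band because
$$\sum_{i\ge k_1}\binom ni\lambda^{-i}\le\sum_{i\ge k_1}\Big(\frac{en}{i\lambda}\Big)^i\le\sum_{i\ge k_1}32^{-i}\le16^{-k_1}.$$
In band $j\ge2$, its left side is at most $4^{k_j}64^{-k_j}=16^{-k_j}$.

Apply Lemma IV.1 to $f_{j-1}$ in band $j$, call the resulting operator $\mathcal L_j$ and its weights $\kappa_j$, and put $f_j=\mathcal L_jf_{j-1}$. By (b), the bounds on $\rho_{f_j}$ at nonempty assignments persist, and
$$\rho_{f_j}(\emptyset)\le\tfrac12+\theta_1+\dots+\theta_j .$$
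So the hypotheses of the lemma hold at every step, for every table. All these objects are given by explicit sums and integrals, and hence are jointly measurable.

For $a\in[m]^n$, let $b_j$ be its cells in band $j$, and define
$$q_T(a)=f_0(T[a])\prod_{j=1}^L\kappa_j\big(b_j,\,T[b_{j+1}\cup\dots\cup b_L]\big).$$
Given $\psi\ge0$, let $u_0=f_0\psi$ and $u_j=\mathcal L_ju_{j-1}$. By (a), $u_j$ vanishes on assignments of size at least $k_j$. In particular $u_L$ is supported on $\emptyset$, and expanding the operators gives
$$\int u_L\,d\Lambda=u_L(\emptyset)=\sum_aq_T(a)\psi(T[a]).$$

For $\psi=1$ this equals $\rho_{f_L}(\emptyset)\le5/6$, which proves feasibility. Applying (c) to each band, conditionally on the earlier bands, proves exactness with
$$c=\tfrac12\prod_j(1-\theta_j)\ge\tfrac13 .$$

Finally, let $\gamma_j=\prod_{i<j}(\sigma/m_i)$ and $\gamma=\sum_j\gamma_j\le1+2/\lambda$. Let $\pi$ give mass $\gamma_j/(\gamma m_j)$ to each row of band $j$. Multiplying the bounds in (a),
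$$q_T(a)\le r(T[a])\prod_j\theta_j^{-1}\Big(\frac{\gamma_j}{m_j}\Big)^{|b_j|}\le16^{k_1}e^{2n/\lambda}\,\pi^{\otimes n}(a)\,r(T[a]).$$
Since $k_1\le1+180n/\lambda$, the prefactor is at most $e^\Delta$. ∎

## V. The Runtime of Recombining Samplers

Theorem IV.1 lets us accept or reject a whole batch of draws at once.

> **Algorithm 1: Recombining rejection sampling.**
>
> **Input:** target $Q$; parameters $\sigma,\lambda$; shared table $X$; shared seed $W=(N^{(1)},N^{(2)},\dots)$ of i.i.d. vectors with law $\pi^{\otimes n}$.
>
> For $G=1,2,\dots$:
> 1. Let $T$ be the next $m$ rows of $X$, and let $z_T=\sum_aq_T(a)$.
> 2. With probability $1-z_T$, reject $T$ and continue.
> 3. Otherwise, use Fact 2 to choose $M$ with $N^{(M)}\sim q_T/z_T$. Return the sample $T[N^{(M)}]$ and the message $(G,M)$.

**Theorem V.1.** *Algorithm 1 is exact and interruptible, and $\mathbb E[K]\le3m$. Consequently, over all exact interruptible recombining samplers,*
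$$\sigma/4\le\inf\mathbb E[K]\le C\sigma\ln2n .$$

*Proof.* By Theorem IV.1, a batch is accepted with output in $B$ with probability $cQ(B)$. Hence $G$ is geometric with mean $1/c\le3$, and the output has law $Q$ independently of $G$. The runtime is $K=mG$. Take $\lambda=1$ for the upper bound, and use Theorem III.1 for the lower bound. ∎

Both ends of this range occur. If $Q$ tilts only one coordinate, standard rejection sampling has expected runtime $\sigma$. For the other end, let $\sigma\ge2$ and
$$P=\mathcal U(0,1)^{\otimes n},\qquad Q=\mathcal U(0,1/\sigma)^{\otimes n}. \tag{6}$$
Any exact sampler must wait until each column has an entry below $1/\sigma$. These $n$ waiting times are independent, and each dominates an exponential variable of rate $-\ln(1-1/\sigma)\le2/\sigma$. Hence $\mathbb E[K]\ge(\sigma/2)\ln(n+1)$.

A sampler that is not interruptible can save time by treating a rare, difficult part of $Q$ separately. Up to logarithmic factors, this is its only advantage. For $0<\alpha\le1$, define the *convexified spread*
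$$\Sigma_\alpha=\inf\Big\{\sum_jp_j\,\sigma(Q^{(j)}\|P)^\alpha\ :\ Q=\sum_jp_jQ^{(j)}\Big\},$$
where the infimum runs over countable mixtures of probability measures.

**Theorem V.2.** *Let the infima below range over all exact recombining samplers. For every $Q\ll P$ and $0<\alpha<1$,*
$$\Sigma_\alpha/C_\alpha\le\inf\mathbb E[K^\alpha]\le(C\ln2n)^\alpha\,\Sigma_\alpha .$$
*If $\sigma<\infty$, then also*
$$\frac{\Sigma_1}{C\ln2\sigma}\le\inf\mathbb E[K]\le C\,\Sigma_1\ln2n .$$

*Proof.* For the upper bounds, draw $j$ privately with probability $p_j$, run Algorithm 1 for $Q^{(j)}$, and apply Jensen's inequality. The lower bounds are proved in Appendix A. ∎

Appendix A also shows that $\Sigma_\alpha=\int w(h)^{1-\alpha}dh$ when $n=1$ and $\alpha<1$. In that case the width function determines the optimal fractional moments up to a factor depending only on $\alpha$, which addresses a question in [1, Section VII].

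The same quantity controls approximate sampling from a fixed number of draws.

**Corollary V.1.** *For $0<\varepsilon<1$, let $m_\varepsilon$ be the least deterministic runtime of a recombining sampler whose output law is within total variation $\varepsilon$ of $Q$. Let $\sigma_\varepsilon$ be the infimum of $\sigma(Q'\|P)$ over all $Q'$ within total variation $\varepsilon$ of $Q$. Then*
$$m_\varepsilon\ge\sigma_\varepsilon,\qquad m_{2\varepsilon}\le C\sigma_\varepsilon\ln(2n)\ln(2/\varepsilon).$$

*Proof.* By (2), the output law of a sampler that reads $m$ rows has spread at most $m$. Conversely, choose an admissible $Q'$ of spread at most $2\sigma_\varepsilon$, and run Algorithm 1 for at most $\lceil3\ln(1/\varepsilon)\rceil$ batches. All are rejected with probability at most $\varepsilon$, in which case we output the first row. ∎

## VI. The Codelength of Recombining Samplers

We now relate the two costs. Recombination cannot beat the channel simulation divergence, and a short runtime forces an excess over it.

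**Theorem VI.1.** *Every exact recombining sampler satisfies $\mathbb H[N\mid W]\ge D_{CS}[Q\|P]$.*

*Suppose further that $Q=Q_1^{\otimes n}$ and $P=P_1^{\otimes n}$, with $1<\sigma<\infty$. Let $v=\operatorname{Var}_{P_1}(dQ_1/dP_1)$. If $\mathbb E[K]\le\tau$, then*
$$\mathbb H[N\mid W]\ge D_{CS}[Q\|P]+\frac{n\,v^2}{96(\sigma-1)\,\tau}-\frac15 . \tag{7}$$

*Proof.* Assume that the codelength is finite. Condition on $W=\omega$ and $N=a$, and put $\ell=-\ln\mathbb P[N=a\mid W=\omega]$. The conditional law of the table has density at most $e^\ell$ with respect to its unconditional law. Since $X[a]\sim P$ unconditionally, the conditional output law $Q'$ has a density $r'\le e^\ell$. Write $D'=D_{\rm KL}[Q'\|P]$ and $x=\ell-D'\ge0$.

Let $H'$ be the height associated with $Q'$. As in [8, Lemma IV.1], $D_{CS}[Q'\|P]$ is the differential entropy of $\ln H'$ plus $\mathbb E\ln H'=D'-1$. The variable $\ell-\ln H'$ is nonnegative with mean $1+x$, so its differential entropy is at most $1+\ln(1+x)$. Therefore
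$$D_{CS}[Q'\|P]\le\ell-x+\ln(1+x).$$
Average over $(\omega,a)$, and let $\bar x$ be the mean of $x$. Fact 1 and Jensen's inequality give
$$\mathbb H[N\mid W]\ge D_{CS}[Q\|P]+\bar x-\ln(1+\bar x). \tag{8}$$
This proves the first claim.

For the second, we show that the unused entries of the table are biased. Let $f=dQ_1/dP_1-1$. Then $-1\le f\le\sigma-1$, its mean under $P_1$ is zero, and its mean under $Q_1$ is $v\le\sigma-1$. Put
$$m=\Big\lceil\frac{2(\sigma-1)\tau}{v}\Big\rceil\le\frac{3(\sigma-1)\tau}{v},\qquad B_a=\sum_{i=1}^n\ \sum_{t\le m,\ t\ne a_i}f(X_{t,i}).$$
The sum over all entries of the first $m$ rows has mean zero, and $\mathbb P[N_i>m]\le\tau/m$. Hence
$$\mathbb E[B_N]=-\sum_i\mathbb E\big[f(Y_i)\mathbf 1[N_i\le m]\big]\le-n\Big(v-\frac{(\sigma-1)\tau}m\Big)\le-\frac{nv}2 .$$

Let $\eta=1/(4m)$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb E\,e^{-\eta B_a}\le\exp(nm\eta^2v)$ for each fixed $a$. Unconditionally, $B_a$ is independent of $X[a]$. The bound on the conditional density of the table thus yields
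$$\mathbb E\big[r'(Y)e^{-\eta B_a}\,\big|\,\omega,a\big]\le\exp(\ell+nm\eta^2v).$$
By Jensen's inequality, $x\ge-\eta\,\mathbb E[B_a\mid\omega,a]-nm\eta^2v$. Averaging,
$$\bar x\ge\frac{nv}{16m}\ge\frac{nv^2}{48(\sigma-1)\tau}.$$
Since $y-\ln(1+y)\ge y/2-1/5$ for $y\ge0$, inequality (8) gives (7). ∎

Algorithm 1 matches this bound up to constants.

**Theorem VI.2.** *Let $Q$ be any target with $\sigma<\infty$, and let $\tau\ge C\sigma\ln2n$. There is an exact interruptible recombining sampler with $\mathbb E[K]\le\tau$ and*
$$\mathbb H[N\mid W]\le D_{CS}[Q\|P]+C\,(1+n\sigma/\tau).$$

*Proof.* Run Algorithm 1 with $\lambda=\tau/(12\sigma)$. For a large enough $C$, we have $\lambda\ge1$ and $3m\le\tau$. Given $W$, the message $(G,M)$ determines $N$, and $\mathbb H[G]\le1+\ln3$. It remains to bound $\mathbb H[M]$.

Let $T$ be the accepted batch and put $\beta=e^\Delta/z_T\ge1$. The law of $T$ has density $z_T/c$ with respect to that of a fresh batch, so $\mathbb E[\beta]\le3e^\Delta$. Fact 2 and the pointwise bound of Theorem IV.1 give
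$$\mathbb E[M\mid T,N^{(M)}]\le1+\beta\,r(Y). \tag{9}$$

Let $H=\xi\,r(Y)$ be the height, with $\xi$ independent of everything else. Put
$$V=\big\lceil M/\lceil H\rceil\big\rceil,\qquad M'=\lceil M/V\rceil\le\lceil H\rceil .$$
By (9), $\mathbb E[V\mid T,N^{(M)},\xi]\le2+\beta/\xi\le3\beta/\xi$. Jensen's inequality then gives $\mathbb E\ln V\le\Delta+4$.

The triple $(M',V,M\bmod V)$ determines $M$. Coding $V$ with probabilities proportional to $V^{-2}$, we obtain
$$\mathbb H[M]\le\mathbb H[M']+3\,\mathbb E\ln V+1 .$$

The mass function $p_j=\int_{j-1}^jw(h)\,dh$ of $\lceil H\rceil$ is nonincreasing. Hence
$$\mathbb H[M']\le\mathbb E[-\ln p_{M'}]\le\mathbb E[-\ln p_{\lceil H\rceil}]=\sum_j\phi(p_j),$$
where $\phi(y)=-y\ln y$. For $j\ge5$ and $h\in[j-2,j-1]$, we have $p_j\le w(h)\le1/h<1/e$. Since $\phi$ increases on $[0,1/e]$, it follows that $\phi(p_j)\le\int_{j-2}^{j-1}\phi(w(h))\,dh$. The first four terms sum to at most $4/e$. Thus $\mathbb H[M']\le D_{CS}[Q\|P]+2$.

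In total, $\mathbb H[N\mid W]\le D_{CS}[Q\|P]+3\Delta+C$, and $\Delta\le C(1+n\sigma/\tau)$. ∎

For the pair (6) we have $v=\sigma-1$, so (7) gives an excess of at least $n\sigma/(192\tau)-1/5$. This pair shows that the term $n\sigma/\tau$ and the requirement $\tau\ge C\sigma\ln2n$ both have the optimal order.

Bob does not need to know $Q$ to run the protocol. Consider a channel with mutual information $I$ and product output marginal $P$, all of whose conditional laws have spread at most $\sigma$. The objects $m$, $c$ and $\pi$ are the same for every input. By (9) and $\mathbb E_Q\ln(1+1/r)\le\ln2$,
$$\mathbb E\ln M\le I+\Delta+\ln6 .$$
The power-law code of [6] therefore simulates the channel exactly with expected message length
$$I+\ln(I+1)+C(1+n\sigma/\tau).$$

## VII. Gaussian, Laplace and Parity Targets

*Independent coordinates.* Fix $Q_1\ne P_1$ with bounded density ratio. By Theorems VI.1 and VI.2, the expected runtime needed to reach codelength
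$$D_{CS}[Q_1^{\otimes n}\|P_1^{\otimes n}]+C'$$
is $\Theta(n)$, for every sufficiently large constant $C'$. The implied constants depend on $Q_1$, $P_1$ and $C'$. Without recombination, (1) requires $\sigma^n$ draws regardless of the codelength.

This covers both families studied in [1]. For $Q_1=\mathcal N(1,1/4)$ and $P_1=\mathcal N(0,1)$, we have $\sigma=2e^{2/3}\approx3.9$. For centred Laplace laws with target scale $b<1$ and proposal scale one, we have $\sigma=1/b$.

*Correlated Gaussians.* Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,V)$, where $sI\preceq V\preceq(1-s)I$ for some $s>0$, and $\max_i|\mu_i|\le B$. Maximizing the quadratic log-density ratio gives
$$D_\infty[Q_S\|P_S]=-\tfrac12\ln\det V_S+\tfrac12\mu_S^\top(I-V_S)^{-1}\mu_S ,$$
where $V_S$ is the principal submatrix on $S$. Hence $\sigma\le s^{-1/2}e^{B^2/(2s)}$ in every dimension. For fixed $s$ and $B$, exact sampling takes $O(\ln2n)$ draws, and codelength $D_{CS}+O(1)$ takes $O(n)$ draws.

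*A parity constraint.* With one column, causal rejection sampling already attains (1). With many columns, the ability to look back matters.

Call a sampler *forgetful* if it works as follows. It holds one current value for each coordinate, starting from the first row. At each step it adaptively chooses a nonempty set of coordinates and replaces their values with the next unread entries of their columns. When it stops, it outputs the current vector. This class contains causal rejection samplers, their blockwise versions, and partial rejection sampling [22].

**Theorem VII.1.** *Let $P$ be uniform on $(\mathbb R/\mathbb Z)^n$, and let $Q$ be uniform on $A=\{y:\sum_iy_i\in[0,2^{-n}]\}$. Every exact forgetful sampler has $\mathbb E[K]\ge2^n/n$, whereas Algorithm 1 achieves $\mathbb E[K]\le C\ln2n$.*

*Proof.* Every proper marginal of $Q$ is uniform, and $D_\infty[Q\|P]=n\ln2$. So $\sigma=2$, and Theorem V.1 gives the upper bound.

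Each step of a forgetful sampler, including the initial one, redraws at least one coordinate. Given the past, the new vector therefore lies in $A$ with probability $2^{-n}$. The sampler must stop in $A$, so a union bound shows that its expected number of steps is at least $2^n$. Each step reads a new entry, so there are at most $nK$ steps. ∎

## VIII. Discussion and Future Work

For product proposals, the exponential sample complexity of exact channel simulation at bounded spread comes from insisting that the output be a single draw. Once coordinates may be recombined, the spread and its convexification determine the runtime up to logarithmic factors. A runtime of $O(n\sigma)$ suffices to reach the channel simulation divergence within a constant. Below that, the worst-case excess codelength is inversely proportional to the runtime.

Three questions remain open. First, our weights involve sums over exponentially many selections. Some computational hardness is expected for general targets [23], but structured targets may admit fast implementations. Second, for the mean runtime of samplers that are not interruptible, Theorem V.2 leaves an additional factor $\ln2\sigma$. Third, we do not know what replaces the spread for dependent proposals that can be resampled conditionally.

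## Appendix A: Samplers That Are Not Interruptible

We prove the lower bounds of Theorem V.2. Fix an exact sampler. For $j\ge0$, let
$$E_j=\{2^j\le K<2^{j+1}\},\qquad p_j=\mathbb P[E_j],\qquad c_j=\mathbb E\min(K,2^{j+1}).$$
When $p_j>0$, let $Q^{(j)}$ be the law of $Y$ given $E_j$. Then $Q=\sum_jp_jQ^{(j)}$.

**Lemma A.1.** *If $p_j>0$, then $\sigma(Q^{(j)}\|P)\le12\,c_j/p_j$.*

*Proof.* Run the sampler repeatedly on fresh rows and seeds, aborting each run after $2^{j+1}$ rows, until $E_j$ occurs. Pad the successful run to $2^{j+1}$ rows. The output has law $Q^{(j)}$ and is independent of the failed runs, so the new sampler is interruptible. Its expected runtime is at most $c_j/p_j+2^{j+1}$. This is at most $3c_j/p_j$, because $c_j\ge2^jp_j$. Now apply Theorem III.1. ∎

*The case $\alpha<1$.* Put $t_i=\mathbb P[K\ge2^i]$ and $e_i=2^{i\alpha}t_i$. Then
$$p_j\le t_j,\qquad c_j\le2\sum_{i\le j}2^it_i,\qquad\sum_ie_i\le\frac{\mathbb E[K^\alpha]}{1-2^{-\alpha}}.$$
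Lemma A.1 and the subadditivity of $y\mapsto y^\alpha$ give
$$\Sigma_\alpha\le24^\alpha\sum_{i\le j}t_j^{1-\alpha}(2^it_i)^\alpha=24^\alpha\sum_{i\le j}e_j^{1-\alpha}e_i^\alpha\,2^{-(j-i)\alpha(1-\alpha)} .$$
Bounding $e_j^{1-\alpha}e_i^\alpha\le e_i+e_j$ and summing the geometric series yields $\Sigma_\alpha\le C_\alpha\mathbb E[K^\alpha]$.

*The case $\alpha=1$.* Let $\tau=\mathbb E[K]\ge1$. Since $\Sigma_1\le\sigma$, we may assume $\tau<\sigma$. The argument of [1, Theorem A.2] applies to each column:
$$Q_i(B)\le\sum_t\mathbb P[K\ge t,\ X_{t,i}\in B]=\tau P_i(B). \tag{10}$$
Let $J=\lceil3\log_2\sigma\rceil$ and $\theta=\sigma^{-2}$. By Markov's inequality, $\sum_{j\ge J}p_j\le\theta$. Write
$$Q=(1-\theta)\sum_{j<J}p_jQ^{(j)}+\nu,\qquad\nu=\theta Q+(1-\theta)\sum_{j\ge J}p_jQ^{(j)} .$$
The measure $\nu$ satisfies $\nu\le Q$, and its mass $z$ lies in $[\theta,\min(1,2\theta)]$. Use (10) for single coordinates and the definition of $\sigma$ for larger sets. This gives
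$$z\,\sigma(\nu/z\,\|\,P)\le\max(\tau,\ \sigma\sqrt z)\le2\tau .$$
By Lemma A.1, each of the other components contributes at most $12\tau$. Thus
$$\Sigma_1\le(12J+2)\tau\le C\tau\ln2\sigma .$$
This completes the proof of Theorem V.2. ∎

*The formula for $n=1$.* Let $0<\alpha<1$. If $r\le\sigma$, Jensen's inequality on $[0,\sigma]$ gives $\int w^{1-\alpha}\le\sigma^\alpha$. Applying this to each component of a mixture, and then using Fact 1, gives $\int w^{1-\alpha}\le\Sigma_\alpha$.

Conversely,
$$Q=\int w(h)\,P(\,\cdot\mid r\ge h)\,dh ,$$
and the component at level $h$ has spread $1/w(h)$. Group together the levels at which $w(h)$ lies between two consecutive powers of $1+\varepsilon$. The result is a countable mixture of cost at most $(1+\varepsilon)^\alpha\int w^{1-\alpha}$. Letting $\varepsilon\to0$ proves $\Sigma_\alpha=\int w(h)^{1-\alpha}\,dh$.
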